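\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cu}{\mathcal{C}}

\title{\bf A short proof of the Brownian bridge limit for the pooled CUSUM test of variance changes in panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the null limit theorem of Yang, Xu, Shi and Li (2026) for a cumulative sum (CUSUM) test of variance changes in panels with $\alpha$-mixing errors. The proof rests on one maximal inequality for the whole panel, which we derive from convexity and Davydov's covariance inequality. It controls the estimated means, verifies Lyapunov's condition and reduces the statistic to a maximum over a fixed grid. For the test with estimated long-run variances, the argument needs no third-moment restrictions, and $N/T\to0$ is the only condition linking the number of panels to their length. Under the alternative hypothesis, the same inequality gives the size of the statistic and shows that the stated consistency conditions need a correction.
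\end{abstract}

\noindent{\it Keywords:} Strong mixing; Maximal inequality; Lindley recursion; Long-run variance.

\section{Introduction}

A change-point test asks whether the law of a sequence of observations has stayed the same over time. With panel data, many series are observed together, and a shift in volatility that is hard to see in one of them may become clear after pooling. The critical values of a pooled test come from a limit theorem in which the number $N$ of series and their length $T$ both grow.

Yang et al.\ (2026) proposed a test that pools the squared residuals first and normalizes afterwards. Their main result is that, for independent panels with $\alpha$-mixing errors, the statistic converges under the null hypothesis to the supremum of the absolute value of a Brownian bridge. It is stated with known long-run variances in their Theorem 3.1 and with estimated ones in their Theorem 3.2. For fixed $N$, the pooled series is itself mixing, and an invariance principle such as that of Herrndorf (1984) applies. The difficulty is to control the partial sums uniformly in $N$, because the general bound on the mixing coefficients of the pooled series grows with $N$.

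We obtain this control directly. The largest partial sum satisfies a one-step recursion, and it is a Lipschitz function of each observation. These two properties allow us to estimate its $p$-th moment one panel at a time, for some $p>2$. The resulting inequality, Lemma A.1, treats dependence over time, pooling over panels and the maximum over break dates in a single calculation. After that, the limit theorem follows from the central limit theorem for independent random vectors.

Earlier work on common breaks in panels includes Bai (2010), Horv\'ath and Hu\v{s}kov\'a (2012) for the mean, Li et al.\ (2015) for the variance, and D\"urre and Fried (2016) for robust tests. Applying Lyapunov's theorem across panels is standard in this literature, and we keep that step. The ingredients of Lemma A.1 also have a history. The recursion is that of Lindley (1952). Garsia (1965) used it to prove the maximal ergodic theorem, and Rio (1995) used a related argument for an $L^2$ maximal inequality under mixing. Telescoping the derivative of the $p$-th power comes from the moment inequalities of Rio (2000) and Dedecker and Doukhan (2003); see also Dedecker and Merlev\`ede (2015). Our contribution is to apply that telescoping to the maximum itself, within one panel while the others are held fixed.

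Section 2 recalls the test and compares the methods of proof. Section 3 lists the assumptions and the results, and Section 4 concludes. Complete proofs are in Appendix A.

\section{Panel Variance Model and the Pooled Test}

\subsection{The Test of Yang et al.\ (2026)}

The observations follow the model
\begin{equation}
X_{i,t}=\mu_i+\big(\sigma_i+\delta_iI(t>t^*)\big)e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T,\label{model}
\end{equation}
with $t^*\in\{1,\ldots,T-1\}$. The null hypothesis $H_0$ is $\delta_1=\cdots=\delta_N=0$. A bar denotes an average over $1\le t\le T$, and the residuals are $\hat e_{i,t}=X_{i,t}-\overline X_i$. For a sequence $x=(x_t)$, write
\[
\cu_k(x)=\sum_{t=1}^kx_t-\frac kT\sum_{t=1}^Tx_t .
\]
The pooled CUSUM statistic is
\[
U_{N,T}(k)=\frac{k(T-k)}{T}\Big(\frac1k\sum_{t=1}^k\sum_{i=1}^N\hat e_{i,t}^2-\frac1{T-k}\sum_{t=k+1}^T\sum_{i=1}^N\hat e_{i,t}^2\Big)=\sum_{i=1}^N\cu_k(\hat e_i^2).
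\]
Given a bandwidth $h_T<T$, the long-run variances are estimated by
\[
\hat s_{i,T}^{2*}=\hat\gamma_i^*(0)+2\sum_{h=1}^{h_T}\hat\gamma_i^*(h),\qquad
\hat\gamma_i^*(h)=\frac1T\sum_{t=1}^{T-h}\big(\hat e_{i,t}^2-\overline{\hat e_i^2}\big)\big(\hat e_{i,t+h}^2-\overline{\hat e_i^2}\big).
\]
The test rejects for large values of
\[
T_U=\Big(T\sum_{i=1}^N\hat s_{i,T}^{2*}\Big)^{-1/2}\max_{1\le k\le T-1}|U_{N,T}(k)|.
\]
We put $T_U=0$ when the sum in parentheses is not positive.

\subsection{Motivation for a Simpler Proof}

\subsubsection{The usual route}

Limit theorems for panel CUSUM statistics are usually proved through finite-dimensional convergence and tightness in $D[0,1]$, as in Horv\'ath and Hu\v{s}kov\'a (2012) and D\"urre and Fried (2016). In the present model, this route calls for four tools besides Lyapunov's theorem:
\begin{itemize}
\item a moment bound of order above two for one mixing series (Yokoyama 1980; Shao and Yu 1996);
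\item Rosenthal's inequality, to pass to the sum over panels;
\item a moment criterion for tightness;
\item a maximal inequality, such as that of M\'oricz (1976), for the estimated means.
\end{itemize}
One could instead regard the pooled series as a mixingale array and appeal to McLeish (1977). That moves the work into a martingale decomposition and a uniform integrability argument.

\subsubsection{Comparison of the arguments}

Lemma A.1 replaces all four tools, and it is proved here in full. We use no blocking, truncation, chaining or martingale approximation, and all limits in distribution are finite-dimensional.

The step from known to estimated variances is also shorter. Yang et al.\ (2026) compute the variances of three cubic sums, assuming that the mixed third moments vanish, and they restrict the growth of $N$ to match the resulting rate. We handle the residuals by H\"older's inequality. Since $T_U$ involves only the average of the $N$ estimators, an $L^1$ bound that is uniform in $i$ is then enough. Our account of their argument is based on their main text, as we did not have access to their appendix.

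\section{Assumptions and Theoretical Results}

Let $\alpha_i(h)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $m\ge1$, $A\in\sigma(e_{i,t}:t\le m)$ and $B\in\sigma(e_{i,t}:t\ge m+h)$. Conditions (A1)--(A4) below are those of Yang et al.\ (2026). Conditions (B1) and (B2) are needed only for the estimated variances.

\begin{itemize}
\item[(A1)] The sequences $\{e_{i,t},t\ge1\}$, $i\ge1$, are independent and each is stationary, with mean $0$ and variance $1$. For some $\lambda>0$, $\omega>1$ and $\beta>\omega(2+\lambda)/\lambda$,
\[
\sup_{i,t}E|e_{i,t}|^{4+2\lambda}<\infty,\qquad \sup_i\alpha_i(h)=O(h^{-\beta}).
\]
\item[(A2)] $0<\inf_i\sigma_i^2\le\sup_i\sigma_i^2<\infty$.
\item[(A3)] The limits $s_i^2=\lim_{T\to\infty}T^{-1}\Var(\sum_{t=1}^Te_{i,t}^2)$ satisfy $0<\inf_is_i^2\le\sup_is_i^2<\infty$.
\item[(A4)] $N,T\to\infty$ and $N/T\to0$.
\item[(B1)] $\sup_{i,t}E|e_{i,t}|^{8+4\lambda}<\infty$, with $\lambda$ as in (A1).
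\item[(B2)] $h_T\to\infty$ and $h_T/\sqrt T\to0$.
\end{itemize}

\textbf{Remark 3.1.} We use stationarity only through the fact that $\gamma_i(h)=\Cov(e_{i,t}^2,e_{i,t+h}^2)$ does not depend on $t$. Shift invariance of the two-dimensional distributions is therefore enough.

We begin with the main theorem. Throughout, $B^0$ is a standard Brownian bridge, and $C$ denotes a finite constant that depends only on the bounds in the assumptions and may change from line to line.

\textbf{Theorem 3.1.} In model \eqref{model}, assume (A1)--(A4). Under $H_0$,
\begin{equation}
\frac{\max_{1\le k\le T-1}|U_{N,T}(k)|}{\sqrt{T\sum_{i=1}^N\sigma_i^4s_i^2}}\stackrel{d}{\longrightarrow}\sup_{0\le x\le1}|B^0(x)|.\label{main}
\end{equation}

The next bound allows the denominator to be estimated.

\textbf{Lemma 3.1.} Assume (A1), (A2) and (B1). Under $H_0$, for $1\le h_T<T$,
\[
\sup_iE\big|\hat s_{i,T}^{2*}-\sigma_i^4s_i^2\big|\le C\big(h_TT^{-1/2}+h_T^{1-\omega}\big).
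\]

\textbf{Theorem 3.2.} In model \eqref{model}, assume (A1)--(A4), (B1) and (B2). Under $H_0$,
\[
T_U\stackrel{d}{\longrightarrow}\sup_{0\le x\le1}|B^0(x)|.
\]

\textbf{Remark 3.2.} Yang et al.\ (2026) list their conditions (A5)--(A8) for Theorem 3.2. They deduce it from Theorem 3.1, so we take the bounds (A2) and (A3) to be in force there as well. Their (A5) gives (B1) and also (A1), with stationarity as in Remark 3.1. Their (A7), which takes $h_T\to\infty$ and $h_T=O(T^\eta)$ with $0<\eta<1/2$, gives (B2). Their (A8) gives (A4). We do not need their requirements
\[
Ee_{i,1}e_{i,1+j}^2=Ee_{i,1}^2e_{i,1+j}=0\quad(j\ge0),\qquad N=o(T^{1-2\eta}),\qquad N=o(T^{2(\omega-1)\eta}).
\]
In particular, skewed errors such as the Gamma errors in their simulations are allowed.

Finally, we turn to the alternative hypothesis. The total change in variance is
\[
\Delta=\sum_{i=1}^N(2\sigma_i\delta_i+\delta_i^2).
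\]

\textbf{Theorem 3.3.} In model \eqref{model}, assume (A1)--(A4). For $N\le T$,
\begin{equation}
E\Big|\max_{1\le k\le T-1}|U_{N,T}(k)|-\frac{t^*(T-t^*)}{T}|\Delta|\Big|\le C\sqrt{T\Big(N+\sum_{i=1}^N\delta_i^4\Big)}.\label{alt}
\end{equation}
Hence the left side of \eqref{main} tends to infinity in probability if $t^*/T$ stays bounded away from $0$ and $1$ and $T\Delta^2/(N+\sum_i\delta_i^4)\to\infty$.

\textbf{Remark 3.3.} Put $\Delta_1=\sum_i\sigma_i\delta_i$, $\Delta_2=\sum_i\delta_i^2$ and $d=\big||\Delta_1|-\Delta_2\big|$. Theorem 3.3 of Yang et al.\ (2026) asserts the same divergence when $t^*/T$ is as above, all $\sigma_i+\delta_i$ are positive, and
\begin{equation}
\frac{N\max_i|\delta_i|}{Td}\to0,\qquad\frac{|\Delta_1|+\Delta_2}{\sqrt T\,d}\to0,\qquad\sqrt{T/N}\,d\to\infty.\label{theirs}
\end{equation}
Since $\sum_i\delta_i^4\le\Delta_2^2$, the last two conditions give $Td^2/(N+\sum_i\delta_i^4)\to\infty$. Their assertion thus follows from Theorem 3.3 whenever $|\Delta|\ge d$. As $\Delta=2\Delta_1+\Delta_2$, this is the case if $\Delta_1\ge0$. It is always the case if $d$ is redefined as $\big|2|\Delta_1|-\Delta_2\big|$.

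Without the factor $2$, the assertion can fail. Take i.i.d.\ standard normal errors, $N$ even, $T=N^2$ and $t^*=T/2$. Let $(\sigma_i,\delta_i)=(1,1)$ for odd $i$ and $(\sigma_i,\delta_i)=(2,-1)$ for even $i$, so that the two groups exchange their variances. Then $\Delta_1=-N/2$, $\Delta_2=N$ and $d=N/2$. The three quantities in \eqref{theirs} are $2/T$, $3/\sqrt T$ and $\sqrt{NT}/2$, so all the conditions hold. But $\Delta=0$, and \eqref{alt} shows that the left side of \eqref{main} is bounded in $L^1$.

\section{Conclusion and Discussion}

The null limit of the pooled CUSUM test follows from one maximal inequality and Lyapunov's theorem. The passage to estimated long-run variances needs only their uniform consistency in $L^1$, which removes several assumptions. Under the alternative, the leading term is determined by the net change $\Delta$, so increases and decreases in variance can cancel. Lemma A.1 holds for all $N$ and $T$. Under the null hypothesis, the condition $N/T\to0$ enters only through the estimated means, so an extension to $N>T$ would require only a sharper version of Lemma A.2.

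\appendix
\section{Proofs}

Write $\|\cdot\|_q$ for the $L^q$ norm and $x^+=\max(x,0)$. We use three textbook facts.

\begin{itemize}
\item[(F1)] \emph{Davydov's inequality} (Davydov 1968; Hall and Heyde 1980, Corollary A.2). Let $X$ and $Y$ be measurable with respect to two $\sigma$-fields whose strong mixing coefficient is at most $\alpha$. If $q,q'>1$ and $1/q+1/q'<1$, then
\[
|\Cov(X,Y)|\le8\alpha^{1-1/q-1/q'}\|X\|_q\|Y\|_{q'}.
\]
\item[(F2)] \emph{Lyapunov's theorem.} For each $n$, let $Z_{n,1},Z_{n,2},\ldots$ be finitely many independent centered vectors in $\mathbb R^m$. If $\Cov(\sum_iZ_{n,i})\to\Sigma$ and $\sum_iE|Z_{n,i}|^p\to0$ for some $p>2$, then $\sum_iZ_{n,i}$ converges in distribution to the centered normal law with covariance $\Sigma$.
\item[(F3)] \emph{Approximation} (Billingsley 1968, Theorem 4.2). Suppose that $Q_{n,m}\stackrel d\to Q^{(m)}$ as $n\to\infty$ for each $m$, and that $Q^{(m)}\stackrel d\to Q$ as $m\to\infty$. If $\lim_m\limsup_nE|Q_n-Q_{n,m}|=0$, then $Q_n\stackrel d\to Q$.
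\end{itemize}

Put $r=2+\lambda$, $\xi_{i,t}=e_{i,t}^2-1$, $\alpha(0)=1$ and $\alpha(h)=\sup_i\alpha_i(h)$ for $h\ge1$. By (A1), $\beta(1-2/r)>\omega$. We can therefore fix $p\in(2,r)$ with $\beta(2/p-2/r)\ge\omega$, and then
\begin{equation}
\alpha(h)^{1-2/r}\le\alpha(h)^{2/p-2/r}\le C(1+h)^{-\omega},\qquad h\ge0.\label{mix}
\end{equation}
By (F1) with both exponents equal to $r$,
\begin{equation}
|\gamma_i(h)|\le C(1+h)^{-\omega},\qquad\text{and hence}\qquad s_i^2=\sum_{h\in\mathbb Z}\gamma_i(|h|).\label{gam}
\end{equation}

\textbf{Lemma A.1.} Assume (A1), and let the array $(z_{i,t})$ be either $(e_{i,t})$ or $(\xi_{i,t})$. For all $N,T\ge1$ and all real numbers $a_{i,t}$,
\[
\Big\|\max_{k\le T}\Big|\sum_{t=1}^k\sum_{i=1}^Na_{i,t}z_{i,t}\Big|\,\Big\|_p\le C\Big(\sum_{i,t}a_{i,t}^2\Big)^{1/2}.
\]

\textbf{Proof.} In both cases $Ez_{i,t}=0$ and $\|z_{i,t}\|_r\le C$. For $A\subset\{1,\ldots,N\}\times\{1,\ldots,T\}$, let
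\[
F(A)=\max_{0\le k\le T}\sum_{(i,t)\in A,\ t\le k}a_{i,t}z_{i,t}\ge0,\qquad M=\max_A\|F(A)\|_p<\infty.
\]
Since the signs of all the $a_{i,t}$ can be reversed, it suffices to show that $M^2\le C\sum a_{i,t}^2$.

Take a set $A$ that attains $M$. Let $A_t$ consist of the pairs in $A$ with time index at least $t$, and let $y_t=\sum_{i:(i,t)\in A}a_{i,t}z_{i,t}$. Then
\[
F(A_t)=\big(y_t+F(A_{t+1})\big)^+,\qquad F(A_{T+1})=0.
\]
Convexity of $x\mapsto(x^+)^p$ gives $F(A_t)^p-F(A_{t+1})^p\le pF(A_t)^{p-1}y_t$. Summing over $t$,
\begin{equation}
M^p\le p\sum_{(i,t)\in A}a_{i,t}E\big[F(A_t)^{p-1}z_{i,t}\big].\label{convex}
\end{equation}

Fix $(i,t)\in A$. For $t\le s\le T+1$, let $G_s$ be the value of $F$ on the set obtained from $A_t$ by deleting the pairs $(i,u)$ with $u<s$. Then $G_t=F(A_t)$, and $G_{T+1}$ is independent of panel $i$. Hence
\[
E\big[F(A_t)^{p-1}z_{i,t}\big]=\sum_{s=t}^TE[D_sz_{i,t}],\qquad D_s=G_s^{p-1}-G_{s+1}^{p-1}.
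\]
Deleting one term changes a maximum of partial sums by at most the absolute value of that term. By the mean value theorem,
\[
|D_s|\le(p-1)|a_{i,s}z_{i,s}|\big(G_s^{p-2}+G_{s+1}^{p-2}\big).
\]
As $\|G_s\|_p,\|G_{s+1}\|_p\le M$, H\"older's inequality yields $\|D_s\|_q\le C|a_{i,s}|M^{p-2}$, where $1/q=1/r+(p-2)/p$.

The variable $D_s$ depends only on $e_{i,s},\ldots,e_{i,T}$ and on the other panels. Those panels are independent of panel $i$. Conditioning on them shows that the mixing coefficient between $\sigma(z_{i,t})$ and $\sigma(D_s)$ is at most $\alpha(s-t)$. Since $1-1/q-1/r=2/p-2/r$, (F1) and \eqref{mix} give
\[
|E[D_sz_{i,t}]|\le C|a_{i,s}|M^{p-2}(1+s-t)^{-\omega}.
\]
Insert this in \eqref{convex}, and use $2|ab|\le a^2+b^2$ and $\omega>1$:
\[
M^p\le CM^{p-2}\sum_i\sum_{t\le s}|a_{i,t}a_{i,s}|(1+s-t)^{-\omega}\le CM^{p-2}\sum_{i,t}a_{i,t}^2.
\]
If $M>0$, divide by $M^{p-2}$. \hfill$\square$

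Next, set $c_{i,t}=\sigma_i+\delta_iI(t>t^*)$, $u_{i,t}=c_{i,t}e_{i,t}$ and $b_i=\max_tc_{i,t}^2$.

\textbf{Lemma A.2.} Under (A1),
\[
E\max_{1\le k\le T-1}\Big|U_{N,T}(k)-\sum_{i=1}^N\cu_k(u_i^2)\Big|\le C\sum_{i=1}^Nb_i.
\]

\textbf{Proof.} We have $\hat e_{i,t}=u_{i,t}-\bar u_i$, and $\cu_k$ vanishes on constants. Therefore
\[
|\cu_k(\hat e_i^2)-\cu_k(u_i^2)|=2|\bar u_i\,\cu_k(u_i)|\le\frac4T\max_{l\le T}\Big|\sum_{t=1}^lu_{i,t}\Big|^2.
\]
By Lemma A.1 for a single panel, the right side has expectation at most $Cb_i$. Sum over $i$. \hfill$\square$

\textbf{Proof of Theorem 3.1.} Let $v^2=\sum_{i=1}^N\sigma_i^4s_i^2$ and $w_i=\sigma_i^2/v$. Then $\sum_iw_i^2s_i^2=1$. By (A2) and (A3), $v^2\ge N/C$ and $w_i\le CN^{-1/2}$. Define
\[
W_T(x)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tx\rfloor}\sum_{i=1}^Nw_i\xi_{i,t},\qquad
Q_T=\max_{0\le k\le T}\Big|W_T\Big(\frac kT\Big)-\frac kTW_T(1)\Big|.
\]
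By Lemma A.2, the left side of \eqref{main} differs from $Q_T$ by at most $CN/(v\sqrt T)\le C\sqrt{N/T}\to0$ in $L^1$. It remains to find the limit of $Q_T$.

Fix $m$. The vector $(W_T(j/m))_{1\le j\le m}$ is a sum of $N$ independent centered vectors, one for each panel. By Lemma A.1, each coordinate of each summand has $L^p$ norm at most $CN^{-1/2}$. So the Lyapunov sum is $O(N^{1-p/2})\to0$. For $0\le k\le l\le T$, \eqref{gam} and dominated convergence give
\[
\frac1T\Big|\Cov\Big(\sum_{t=1}^k\xi_{i,t},\sum_{t=1}^l\xi_{i,t}\Big)-ks_i^2\Big|\le2\sum_{h\ge1}\min\Big(\frac hT,1\Big)|\gamma_i(h)|\longrightarrow0,
\]
uniformly in $i$, $k$ and $l$. Multiplying by $w_i^2$ and summing, we get $\Cov(W_T(x),W_T(y))\to\min(x,y)$. By (F2), the vector converges to the values of a standard Brownian motion on the grid. Consequently,
\[
Q_{T,m}:=\max_{0\le j\le m}\Big|W_T\Big(\frac jm\Big)-\frac jmW_T(1)\Big|\stackrel d\longrightarrow\max_{0\le j\le m}\Big|B^0\Big(\frac jm\Big)\Big|.
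\]
By continuity of $B^0$, the right side tends almost surely to $\sup_x|B^0(x)|$ as $m\to\infty$.

Now let $T\ge m$, and let $\Omega_j$ be the maximum of $|W_T(x)-W_T((j-1)/m)|$ over $(j-1)/m\le x\le j/m$. Then
\[
|Q_T-Q_{T,m}|\le\max_{1\le j\le m}\Omega_j+\frac{|W_T(1)|}{m}.
\]
Each $\Omega_j$ involves at most $2T/m$ time points. Lemma A.1 thus gives $\|\Omega_j\|_p\le Cm^{-1/2}$, and it also gives $\|W_T(1)\|_p\le C$. Using $\max_j\Omega_j^p\le\sum_j\Omega_j^p$, we obtain
\[
E|Q_T-Q_{T,m}|\le Cm^{1/p-1/2}+Cm^{-1}.
\]
This tends to $0$ as $m\to\infty$ because $p>2$, and (F3) completes the proof. \hfill$\square$

\textbf{Proof of Lemma 3.1.} By scaling and (A2), we may take $\sigma_i=1$, and we drop the index $i$. By (B1), $\|\xi_t\|_{2r}\le C$. Fix $0\le h<T$.

First we remove the residuals. We have
\[
\hat\xi_t:=\hat e_t^2-\overline{\hat e^2}=\xi_t-\bar\xi-2\bar e(e_t-\bar e).
\]
Lemma A.1 gives $\|\bar\xi\|_2+\|\bar e\|_2\le CT^{-1/2}$, so $\|\hat\xi_t-\xi_t\|_{4/3}\le CT^{-1/2}$ by H\"older's inequality. Also $\|\xi_t\|_4+\|\hat\xi_t\|_4\le C$, since $\|\hat e_t\|_8\le C$. Writing $\Pi_t=\xi_t\xi_{t+h}$, we conclude that
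\begin{equation}
E|\hat\xi_t\hat\xi_{t+h}-\Pi_t|\le CT^{-1/2}.\label{res}
\end{equation}

Next we bound the variance of $\sum_t\Pi_t$. For $n>h$, (F1) with exponents $r,r$ gives
\[
|\Cov(\Pi_t,\Pi_{t+n})|\le C(1+n-h)^{-\omega}.
\]
For $0\le n\le h$, apply (F1) with exponents $2r$ and $2r/3$ to the centered variable $\xi_t$ and the product of the other three factors. With \eqref{mix} and \eqref{gam}, this gives
\[
|\Cov(\Pi_t,\Pi_{t+n})|\le|E[\xi_t\cdot\xi_{t+n}\xi_{t+h}\xi_{t+n+h}]|+\gamma(h)^2\le C(1+n)^{-\omega}.
\]
Hence $\Var(\sum_{t\le T-h}\Pi_t)\le CT$, uniformly in $h$.

The mean of $T^{-1}\sum_{t\le T-h}\Pi_t$ differs from $\gamma(h)$ by $h|\gamma(h)|/T\le C/T$. Together with \eqref{res} and the variance bound, this shows that $E|\hat\gamma^*(h)-\gamma(h)|\le CT^{-1/2}$. Sum over $h\le h_T$, and note that $\sum_{h>h_T}|\gamma(h)|\le Ch_T^{1-\omega}$ by \eqref{gam}. \hfill$\square$

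\textbf{Proof of Theorem 3.2.} Since $v^2\ge N/C$, Lemma 3.1 and (B2) give
\[
E\Big|\frac1{v^2}\sum_{i=1}^N\hat s_{i,T}^{2*}-1\Big|\le C\big(h_TT^{-1/2}+h_T^{1-\omega}\big)\to0.
\]
Apply Theorem 3.1 and Slutsky's theorem. \hfill$\square$

\textbf{Proof of Theorem 3.3.} Write $u_{i,t}^2=c_{i,t}^2+c_{i,t}^2\xi_{i,t}$. The deterministic part satisfies
\[
\sum_{i=1}^N\cu_k(c_i^2)=-\frac{\min(k,t^*)\,\big(T-\max(k,t^*)\big)}{T}\,\Delta,
\]
and its largest absolute value is $t^*(T-t^*)|\Delta|/T$. By Lemmas A.1 and A.2,
\[
E\max_k\Big|U_{N,T}(k)-\sum_{i=1}^N\cu_k(c_i^2)\Big|\le C\Big(T\sum_ib_i^2\Big)^{1/2}+C\sum_ib_i.
\]
For $N\le T$, the Cauchy--Schwarz inequality gives $\sum_ib_i\le(T\sum_ib_i^2)^{1/2}$. Since $b_i^2\le C(1+\delta_i^4)$, this proves \eqref{alt}.

Under the additional conditions, \eqref{alt} and Markov's inequality show that $\max_k|U_{N,T}(k)|$, divided by $\{T(N+\sum_i\delta_i^4)\}^{1/2}$, tends to infinity in probability. The last assertion follows because $v^2\le CN$. \hfill$\square$

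\section*{References}
\small

Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.

Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

Davydov, Yu.\ A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.

Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106, 63--80.

Dedecker, J. and Merlev\`ede, F. (2015). Moment bounds for dependent sequences in smooth Banach spaces. \emph{Stochastic Process. Appl.} 125; arXiv:1404.0563.

D\"urre, A. and Fried, R. (2016). Robust change-point detection in panel data. arXiv:1611.02571.

Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. \emph{J. Math. Mech.} 14, 381--382.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

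Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. \emph{Ann. Probab.} 12, 141--153.

Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. \emph{J. Time Series Anal.} 33, 631--648.

Li, F., Tian, Z., Xiao, Y. and Chen, Z. (2015). Variance change-point detection in panel data models. \emph{Econom. Lett.} 126, 140--143.

Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48, 277--289.

McLeish, D. L. (1977). On the invariance principle for nonstationary mixingales. \emph{Ann. Probab.} 5, 616--621.

M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.} 23, 918--937.

Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

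Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.

Yang, W., Xu, Y., Shi, X. and Li, Q. (2026). Consistent and powerful CUSUM change-point test for panel data with changes in variance. arXiv:2603.12561.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} 52, 45--57.

\end{document}
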